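# A margin-free bound for networks near a random initialisation

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayesian bound for randomly initialised gradient flow involves the endpoints of the trajectory and the integral of a Laplacian along it. We ask whether the endpoints suffice. For classifiers that are piecewise polynomial in their parameters, we prove that the distance $R$ from a Gaussian initialisation controls the generalisation gap of the 01-loss at rate $(R^2/m)^{1/3}$, where $m$ is the sample size. The bound holds for all training algorithms at once, and involves no margin, Hessian or parameter count. For deep ReLU networks it is independent of the input dimension. For networks with polynomial activations it is also independent of the width. We show that the exponent and the dependence on the degree are optimal, and that for shallow networks a width-free bound of this kind exists only if the activation is a polynomial.

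## 1. Introduction

A trained network often stays close to its random initialisation, and this has long been proposed as a reason for its good generalisation (Nagarajan and Kolter, 2019). Bounds that exploit this closeness typically need a margin or a regular loss (Bartlett et al., 2017; Daniely and Granot, 2019). So do the usual de-randomisations of PAC-Bayesian bounds (Neyshabur et al., 2018; Lemire Paquin et al., 2026). VC theory treats the classification error directly, but its bounds grow with the number of parameters (Goldberg and Jerrum, 1995; Bartlett et al., 2019).

Clerico et al. (2022) avoided both restrictions by using the randomness of the initialisation. Let $h_0\sim\rho_0$, and let $h_t$ follow the gradient flow of a twice differentiable objective $\mathcal C_s$, built on a dataset $s$ of size $m$. For a fixed $T$, they showed that with probability at least $1-\delta$ the population and empirical errors satisfy

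$$\mathcal L_{\mathcal X}(h_T)-\mathcal L_s(h_T)\le\sqrt{\frac1{2m}\left(\log\frac{\rho_0(h_0)}{\rho_0(h_T)}+\int_0^T\Delta\mathcal C_s(h_t)\,dt+\log\frac{2\sqrt m}\delta\right)}.\tag{1}$$

Clerico et al. (2025) extended this result to discrete time. The Laplacian term is the restrictive part of (1). It is undefined for ReLU networks, it requires the whole trajectory, and it diverges when the flow approaches a non-degenerate minimum. Yet it was the smaller of the two trajectory terms in the MNIST experiment of Clerico et al. (2022). It is thus natural to ask whether $h_0$ and $h_T$ alone can certify a non-linear classifier.

We show that they can. With high probability, every $h$ has a generalisation gap of order at most $(K^2\|h-h_0\|^2/m)^{1/3}+m^{-1/2}$ (Proposition 3). If the output is a polynomial in the parameters, $K$ is its degree. For a ReLU network of fixed depth, $K$ is proportional to the product of the hidden widths. To our knowledge, this is the first bound on the 01-loss of such networks that holds for arbitrary training algorithms and data distributions without involving a margin or the input dimension. Lower bounds show that the rate is optimal and describe how the architecture must enter (Propositions 5, 6 and 7).

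The main step is to count the classifiers found in a ball around a Gaussian point. We combine a tube formula, random slices and Bézout's theorem, following Bürgisser et al. (2008) and Lotz (2015). Their estimates depend on the ambient dimension, as do the later ones of Basu and Lerario (2021). To remove this dependence we slice with Gaussian images of spheres. This device underlies the kinematic formula of Taylor (2006), and Kane (2011) used its one-dimensional version to bound the Gaussian surface area of polynomial threshold functions.

## 2. Notation and setting

Inputs $x\in\mathcal X$ have law $\mu$ and labels $f^*(x)\in\{\pm1\}$. A hypothesis $h\in\mathbb R^N$ predicts $+1$ if $F_h(x)>0$, and $-1$ otherwise. Its error rates on $s\sim\mu^m$ and under $\mu$ are $\mathcal L_s(h)$ and $\mathcal L_{\mathcal X}(h)$. As usual, we assume that suprema over $h$ are measurable.

The initialisation $h_0$ is independent of $s$ and has the standard Gaussian density $\rho_0$. An affine change of variables extends our upper bounds to any non-degenerate $\mathcal N(\bar h,\Sigma)$, with $\|h-h_0\|$ replaced by $\|\Sigma^{-1/2}(h-h_0)\|$. We write $B_R$ for the open ball of radius $R$ centred at $h_0$.

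We say that the model has *type* $(D;U_1,\dots,U_L)$ if, for every $x$, the output can be computed as follows. In round $l=1,\dots,L$, we test which of $U_l$ polynomials in $h$ are strictly positive. We then obtain $F_h(x)$ by evaluating one last polynomial. Each polynomial has degree at most $D\ge1$, and may depend arbitrarily on $x$ and on the outcomes of the earlier rounds. We set

$$K=D\prod_{l=1}^L(32eDU_l).$$

There are two main examples.

- If $h\mapsto F_h(x)$ is a polynomial of degree at most $D$, then $L=0$ and $K=D$. This covers networks of any width with polynomial activations, bilinear gates or linear attention.
- A ReLU network with hidden widths $U_1,\dots,U_L$ has type $(L+1;U_1,\dots,U_L)$. Round $l$ tests the pre-activations of layer $l$.

No bound is assumed on the inputs or on the coefficients of the polynomials.

## 3. Counting classifiers around a Gaussian point

Let $M=\{z\in O:p(z)=0\}$, where $O\subseteq\mathbb R^N$ is open and $p=(p_1,\dots,p_k)$ consists of $k\ge1$ polynomials whose gradients are linearly independent on $M$. Let $c_R(M)$ be the number of points $z\in M\cap B_R$ such that $h_0-z$ is normal to $M$ at $z$.

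We compare $c_R(M)$ with counts in lower dimension. For $q\ge k$, let $Z\in\mathbb R^{N\times(q+1)}$ and $\zeta\in\mathbb R^{q+1}$ have independent standard Gaussian entries. Let $n_q(M)$ be the number of non-singular real solutions $(\omega,\lambda,\lambda_0)$, with $Z\omega\in M$, of

$$p(Z\omega)=0;\qquad\|\omega\|^2=1;\qquad Z^\top\sum_{i=1}^k\lambda_i\nabla p_i(Z\omega)-\zeta=\lambda_0\omega.\tag{2}$$

These are the Lagrange equations for $\omega\mapsto\zeta\cdot\omega$ on a random spherical slice of $M$. The following lemma is proved in Appendix A.

**Lemma 1** *For all $R>0$,*
$$\mathbb E\,c_R(M)\le\sum_{q\ge k}\frac{R^q}{\Gamma(1+q/2)}\,\mathbb E\,n_q(M).$$

We also need two classical algebraic facts. The first is the multi-homogeneous Bézout theorem (Morgan and Sommese, 1987). A square system in two groups of $v$ and $v'$ variables, whose equations have bidegrees at most $(d_i,d_i')$, has at most as many non-singular solutions as the coefficient of $a^vb^{v'}$ in $\prod_i(d_ia+d_i'b)$. For (2), with groups $\omega$ and $(\lambda,\lambda_0)$ and with $\deg p_i\le D$, this product is $(Da)^k(2a)(Da+b)^{q+1}$. So the number of non-singular solutions is at most

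$$2\binom{q+1}{k+1}D^q\le2(2D)^q.\tag{3}$$

The second is Warren's bound: $r\ge q$ polynomials of degree at most $d$ on $\mathbb R^q$ take at most $(8edr/q)^q$ sign vectors in $\{-,0,+\}^r$ (Goldberg and Jerrum, 1995).

**Proposition 2** *Consider a model of type $(D;U_1,\dots,U_L)$ and fix $x_1,\dots,x_n$, not necessarily distinct. Let $\Pi_R$ be the number of prediction vectors on these inputs realised by $h\in B_R$. For all $\theta\in(0,1]$,*
$$\mathbb E\,\Pi_R\le4\exp\left(n\theta+\frac{64K^2R^2}{\theta^2}\right).$$

**Proof** We first put the tests in general position. Only finitely many tests can occur on the $n$ inputs, including the final tests $F_h(x_i)>0$. We regard tests with different inputs, histories or indices as distinct, even if their polynomials coincide. Give each test $p$ two thresholds $0<a_p<b_p<\varepsilon$. By Sard's theorem we can choose them so that, for any set of tests and any choice of one threshold for each, the vector of thresholds is a regular value of the corresponding polynomial map.

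A *transcript* $\tau$ lists the outcomes of all tests performed on all $n$ inputs. Its cell $C_\tau$ is defined by $p\ge b_p$ for the tests with positive outcome, and $p\le a_p$ for the other tests performed. The cells are closed and pairwise disjoint. Any fixed $h$ belongs to the cell of its own transcript once $\varepsilon$ is small enough. By Fatou's lemma, it therefore suffices to bound, uniformly in $\varepsilon$, the expected number of cells that meet $B_R$.

Let $M_{\tau,S}$ be the subset of $C_\tau$ on which the set of tight constraints is exactly $S$. For $S\ne\emptyset$, this is a manifold of the form considered in Lemma 1, with $k=|S|$. At most one cell contains $h_0$. Any other cell meeting $B_R$ has a point nearest to $h_0$, which is counted by some $c_R(M_{\tau,S})$. Hence the expected number of cells meeting $B_R$ is at most

$$1+\sum_{q\ge1}\frac{R^q}{\Gamma(1+q/2)}\,\mathbb E\sum_{\tau}\sum_{1\le|S|\le q}n_q(M_{\tau,S}).\tag{4}$$

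Fix $q$, $Z$ and $\zeta$. The set $S$ determines the system (2), and the cells are disjoint. By (3), each $S$ thus contributes at most $2(2D)^q$ after summing over $\tau$. It remains to count the sets $S$ that contribute.

Each such $S$ involves a set $J$ of at most $q$ input indices. The number of choices for $J$ is at most
$$\sum_{j\le q}\binom nj\le\theta^{-q}(1+\theta)^n\le\theta^{-q}e^{n\theta}.$$
Given $J$, the set $S$ is determined by the signs at $Z\omega$ of $p-a_p$ and $p-b_p$, as $p$ ranges over the tests performed on the inputs in $J$. We count these signs round by round, as in Bartlett et al. (1998).

Only finitely many $\omega$ are involved, so we can use stereographic coordinates $y\in\mathbb R^q$ whose pole avoids them all. After multiplication by $(1+\|y\|^2)^D$, each tested expression is a polynomial in $y$ of degree at most $2D$. Given the earlier signs, round $l$ involves at most $2qU_l$ fixed polynomials. By Warren's bound, these have at most $(32eDU_l)^q$ sign vectors. The final test has four possible states for each input, namely $p<a_p$, $p=a_p$, $p=b_p$ and $p>b_p$, which gives a further factor $4^q$.

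The double sum in (4) is therefore at most $2e^{n\theta}(8K/\theta)^q$. The claim follows from
$$\sum_{q\ge0}\frac{t^q}{\Gamma(1+q/2)}=e^{t^2}(1+\operatorname{erf}t)\le2e^{t^2}.\qquad\blacksquare$$

## 4. Bounds in terms of the distance from initialisation

We can now prove our main result.

**Proposition 3** *There is a universal constant $C$ with the following property. For any model of type $(D;U_1,\dots,U_L)$ and any $\delta\in(0,1)$, with probability at least $1-\delta$ over $(s,h_0)\sim\mu^m\otimes\rho_0$, every $h\in\mathbb R^N$ satisfies*

$$|\mathcal L_{\mathcal X}(h)-\mathcal L_s(h)|\le C\left(\frac{K^2\|h-h_0\|^2}m\right)^{1/3}+C\sqrt{\frac{\log(2/\delta)}m}.\tag{5}$$

A union bound over the classifiers counted in Proposition 2 would give the exponent $1/6$. We reach $1/3$ by applying the count to subsamples of every size, following the packing and chaining method of Dudley (1978).

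**Proof** *Packing numbers.* Fix $s$ and $R$, and let $\mathcal A\subseteq\{0,1\}^m$ be the set of loss vectors of the hypotheses in $B_R$. For $\varepsilon\in(0,1]$, let $P_\varepsilon$ be the largest size of a subset of $\mathcal A$ whose pairwise normalised Hamming distances exceed $\varepsilon$.

Fix $t>0$ and draw $n=\lceil t/\varepsilon\rceil$ uniform coordinates, independently of each other and of $h_0$. On these coordinates, a given element of a largest packing agrees on average with at most $P_\varepsilon(1-\varepsilon)^n\le P_\varepsilon e^{-t}$ other elements. The number of distinct restrictions is the sum, over the packing, of the reciprocal of the size of each element's agreement class. By Jensen's inequality its mean is at least $P_\varepsilon/(1+P_\varepsilon e^{-t})$, which is at least $e^t/2$ when $P_\varepsilon\ge e^t$. Proposition 2 with $\theta=\varepsilon/2$ then gives

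$$\mathbb P(P_\varepsilon\ge e^t)\le14\exp\left(-\frac t2+\frac{256K^2R^2}{\varepsilon^2}\right).\tag{6}$$

*Chaining.* Let $r=KR/\sqrt m$ and $Q=\sup_{a\in\mathcal A}|\sigma\cdot a|/m$, where $\sigma$ is a vector of independent uniform signs. Suppose that $r\le1$. Put $\varepsilon_i=4^{-i}$ and $\delta_i=2^{-i-2}\delta$. Let $I\ge0$ be the least integer with $\varepsilon_I\le r^{2/3}$, so that $2^I\le2r^{-1/3}$.

For each $i\le I$, choose a maximal $\varepsilon_i$-separated subset of $\mathcal A$. Link each of its points to a nearest point of level $i-1$, and link the single point of level $0$ to the origin. Level $i$ has at most $P_{\varepsilon_i}$ links. Each is a vector in $\{0,\pm1\}^m$ with at most $4m\varepsilon_i$ non-zero entries. By (6), with probability at least $1-\delta_i$,
$$\log P_{\varepsilon_i}\le512mr^2/\varepsilon_i^2+2\log(14/\delta_i).$$
By Hoeffding's inequality, with probability at least $1-\delta_i$ every link $v$ of level $i$ satisfies
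$$|\sigma\cdot v|\le\sqrt{8m\varepsilon_i\log(2P_{\varepsilon_i}/\delta_i)}.$$
Summing over the levels, with probability at least $1-\delta$,
$$Q\le\varepsilon_I+\sum_{i=0}^I\left(64r\,2^i+2^{-i}\sqrt{\frac{24\log(14/\delta_i)}m}\right)\le\frac c2\left(r^{2/3}+\sqrt{\frac{\log(2/\delta)}m}\right),$$
for a universal $c\ge2$. The final bound is trivial if $r>1$.

Let $\Phi(v)=\exp\big(m(v-cr^{2/3})_+^2/(2c^2)\big)$. Integrating the tail bound gives $\mathbb E\,\Phi(2Q)\le3$. Set $\Lambda_R=\sup_{B_R}|\mathcal L_{\mathcal X}-\mathcal L_s|$. Since $\Phi$ is convex and non-decreasing, symmetrisation conditionally on $h_0$ (van der Vaart and Wellner, 1996, Lemma 2.3.1) yields

$$\mathbb E\,\Phi(\Lambda_R)\le\mathbb E\,\Phi(2Q)\le3.\tag{7}$$

*All radii at once.* For $j\ge0$, define $R_j$ by $(K^2R_j^2/m)^{1/3}=2^j/\sqrt m$, and let $\alpha_j=c2^j/\sqrt m$. Consider
$$V=\sup_h\left(|\mathcal L_{\mathcal X}(h)-\mathcal L_s(h)|-4c\Big(\frac{K^2\|h-h_0\|^2}m\Big)^{1/3}-\frac{2c}{\sqrt m}\right)_+.$$
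Assigning each $h$ to the first ball $B_{R_j}$ that contains it gives $V\le\sup_j(\Lambda_{R_j}-2\alpha_j)_+$. When $\Lambda>2\alpha$, we have $(\Lambda-2\alpha)^2\le(\Lambda-\alpha)^2-\alpha^2$. So (7) implies

$$\mathbb E\,e^{mV^2/(2c^2)}\le1+3\sum_{j\ge0}e^{-4^j/2}\le4,\tag{8}$$

and Markov's inequality gives (5). $\blacksquare$

The proof also yields a bound for stochastic classifiers, in terms of the Wasserstein distance $W_1$. Earlier Wasserstein PAC-Bayesian bounds, such as those of Amit et al. (2022), use a Lipschitz property of the generalisation gap that fails here.

**Corollary 4** *In the setting of Proposition 3, with probability at least $1-\delta$ over $s$, every distribution $\rho$ on $\mathbb R^N$ satisfies*
$$\int|\mathcal L_{\mathcal X}-\mathcal L_s|\,d\rho\le C\left(\frac{K^2W_1(\rho,\rho_0)^2}m\right)^{1/3}+C\sqrt{\frac{\log(2/\delta)}m}.$$

**Proof** By Jensen's inequality, (8) remains true with $V$ replaced by $\mathbb E[V\mid s]$, which we then bound by Markov's inequality. Integrate the inequality defining $V$ against any coupling of $\rho_0$ and $\rho$, and use the concavity of $t\mapsto t^{2/3}$. $\blacksquare$

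## 5. Analysis and discussion

### 5.1. Training time

The event in Proposition 3 does not refer to an algorithm. The objective, the step sizes and the stopping time can all be chosen after seeing $s$ and $h_0$. In particular, (5) stays bounded along any bounded trajectory and applies to its limit points.

For the gradient flow, $\partial_t\mathcal C_s(h_t)=-\|\partial_th_t\|^2$, so the Cauchy–Schwarz inequality gives $\|h_T-h_0\|^2\le T(\mathcal C_s(h_0)-\mathcal C_s(h_T))$. With probability at least $1-\delta$, for all $T$ simultaneously,
$$|\mathcal L_{\mathcal X}(h_T)-\mathcal L_s(h_T)|\le C\left(\frac{K^2T\,(\mathcal C_s(h_0)-\mathcal C_s(h_T))}m\right)^{1/3}+C\sqrt{\frac{\log(2/\delta)}m}.$$
A flow on a bounded objective therefore needs a time of order at least $m/K^2$ to produce a constant gap, whatever the curvature of the objective.

### 5.2. Comparison with the Laplacian term

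Let $\rho_T$ be the law of $h_T$ given $s$. Averaged over $h_0$, the two trajectory terms in (1) sum to $\mathrm{KL}(\rho_T\|\rho_0)$. Since $W_1(\rho_T,\rho_0)^2\le2\,\mathrm{KL}(\rho_T\|\rho_0)$ (Talagrand, 1996), for fixed $K$ the bound of Corollary 4 vanishes whenever this average is $o(m)$. When the average is of constant order, (1) has the better rate.

However, one cannot delete the Laplacian from (1) and keep the square root. Let $\mu$ be uniform on $\{1,\dots,N\}$ with $N=m^3$, let $f^*\equiv1$, and let $F_h(x)=h^x$ be the $x$-th coordinate of $h$. Take a smooth $b:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. With $\varepsilon=m^{-1/3}$, run the flow until $T=m$ on
$$\mathcal C_s(h)=\frac\varepsilon m\sum_{x\in s}\int_{h^x}^\infty b(v/\varepsilon)\,dv.$$
The following statements hold with probability tending to one as $m\to\infty$.

The training inputs are distinct, and at most $2m\varepsilon$ of their coordinates start in $(-2\varepsilon,2\varepsilon)$. Only these coordinates move. They stay in that interval and increase by at most $\varepsilon$. Hence
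$$\|h_T-h_0\|^2\le2;\qquad\log\frac{\rho_0(h_0)}{\rho_0(h_T)}\le4.$$
Every training coordinate in $(-\varepsilon,0]$ becomes positive. So $\mathcal L_s(h_T)=\frac12-\varepsilon/\sqrt{2\pi}+o(\varepsilon)$, while $\mathcal L_{\mathcal X}(h_T)=\frac12+o(\varepsilon)$. The gap has order $m^{-1/3}$, which matches (5) and contradicts (1) without its Laplacian.

In this example (5) is also sharper than (1). Let $\chi$ be the time-one map of $\partial_ty=b(y)$. The Laplacian term equals $-\sum_{x\in s}\log\chi'(h_0^x/\varepsilon)$. The function $\log\chi'$ is bounded and supported on $[-2,2]$, where $\chi'$ is non-constant with average $1$. Jensen's inequality gives $-\int\log\chi'>0$. The Laplacian term thus has order $m\varepsilon=m^{2/3}$, and (1) only yields the rate $m^{-1/6}$.

The exponent $1/3$ arises because $m\varepsilon$ predictions can be flipped at squared distance $m\varepsilon^3$. Dirksen et al. (2022) found the same trade-off for random hyperplane tessellations.

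### 5.3. Optimality in the degree

For polynomial models, the first term of (5) is optimal jointly in $D$, $R$ and $m$. It cannot be improved even when the training error is zero.

**Proposition 5** *Let $D\ge2$ and $0<R\le\sqrt m/D$. There are a polynomial model of degree at most $D$ and a data distribution such that, with probability at least $1/2$, some $h$ satisfies*
$$\|h-h_0\|\le R;\qquad\mathcal L_s(h)=0;\qquad\mathcal L_{\mathcal X}(h)\ge\frac1{11}\left(\frac{D^2R^2}m\right)^{1/3}.$$

**Proof** Put $d=\lfloor D/2\rfloor\ge D/3$ and $\varepsilon=(R^2/(16md))^{1/3}$, so that $d\varepsilon\le1/4$. Let $\mu$ be uniform on a large finite set $\mathcal X$, let $f^*\equiv1$, and let
$$F_h(x)=\prod_{j=1}^d\big((h^{x,j})^2-\varepsilon^2\big).$$
Almost surely, $h_0$ misclassifies $x$ exactly when an odd number of its $d$ coordinates lie in $(-\varepsilon,\varepsilon)$. Each coordinate does so with probability $p\in[0.78\varepsilon,0.8\varepsilon]$. The probability of an error is at most $dp\le d\varepsilon$, and at least $dp(1-dp)\ge0.6\,d\varepsilon$.

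With probability at least $3/4$, at most $4md\varepsilon$ training inputs are misclassified. For each of them, move one coordinate from $(-\varepsilon,\varepsilon)$ to the nearer of $\pm2\varepsilon$. This removes all training errors, at squared distance at most $16md\varepsilon^3=R^2$.

The initial errors are independent across $\mathcal X$, and we have changed at most $m$ predictions. If $\mathcal X$ is large enough, then $\mathcal L_{\mathcal X}(h)\ge d\varepsilon/2$ with probability at least $3/4$. Finally, $d\varepsilon/2\ge\frac12(D^2R^2/(144m))^{1/3}$, which gives the claim. $\blacksquare$

## 6. Neural networks

### 6.1. ReLU activation

For a ReLU network with $L$ hidden layers, Proposition 3 reads

$$|\mathcal L_{\mathcal X}(h)-\mathcal L_s(h)|\le C_L\left(\frac{(U_1\cdots U_L)^2\,\|h-h_0\|^2}m\right)^{1/3}+C\sqrt{\frac{\log(2/\delta)}m},\tag{9}$$

where $C_L$ depends only on $L$. The input dimension can be arbitrarily larger than $m$, in which case VC bounds are vacuous.

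The VC dimension grows only polynomially with the depth, so the product of the widths might look like an artefact of the proof. We show that all its factors, except possibly the first, are necessary. The construction uses the sawtooth functions of Telgarsky (2016).

**Proposition 6** *Consider fully connected ReLU networks with biases, with $L\ge2$ hidden layers and $U_2$ even. Let $\kappa=U_2\cdots U_L$, and let $N'$ be the number of parameters outside the input weight matrix. Suppose that $16N'\le R^2\le m/\kappa^2$. For a large enough input dimension, there is a data distribution such that, with probability at least $1/2$, some $h$ satisfies*
$$\|h-h_0\|\le R;\qquad\mathcal L_s(h)=0;\qquad\mathcal L_{\mathcal X}(h)\ge\frac1{11}\left(\frac{\kappa^2R^2}m\right)^{1/3}.$$

**Proof** Let $\mu$ be uniform on the standard basis of the input space, and let $f^*\equiv1$. Write $w^x$ for the weight connecting the basis vector $x$ to the first hidden unit. Put $\varepsilon=(R^2/(16m\kappa))^{1/3}$, so that $\kappa\varepsilon<1/2$.

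A layer of $U$ units can compute
$$\psi_U(t)=Ut_++2U\sum_{j=1}^{U-1}(-1)^j(t-j/U)_+,$$
which equals $\operatorname{dist}(Ut,2\mathbb Z)$ on $[0,1]$. So $\psi=\psi_{U_L}\circ\dots\circ\psi_{U_2}$ equals $\operatorname{dist}(\kappa t,2\mathbb Z)$ on $[0,1]$. As $U_2$ is even, $\psi$ is non-positive elsewhere.

Keep the input weights, set the first-layer biases to zero, and choose the other parameters so that the output is a positive multiple of $1-\kappa\varepsilon-\psi(w^x)$. By positive homogeneity, these $N'$ parameters can be taken arbitrarily small. With probability at least $7/8$, their initial squared norm is below $8N'$, and the change then costs a squared distance of at most $R^2/2$.

An input is now misclassified exactly when $w^x$ is within $\varepsilon$ of one of the $\kappa/2$ odd multiples of $1/\kappa$ in $(0,1)$. These events are independent across inputs, with probability between $0.24\kappa\varepsilon$ and $0.4\kappa\varepsilon$. With probability at least $4/5$, at most $2m\kappa\varepsilon$ training inputs are misclassified. Move each of their weights away from the multiple concerned, to distance $2\varepsilon$ from it. This removes all training errors, at a further squared distance of at most $8m\kappa\varepsilon^3=R^2/2$.

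As the input dimension grows, the population error exceeds $0.23\kappa\varepsilon$ with probability tending to one. Since $0.23/16^{1/3}>1/11$, the claim follows. $\blacksquare$

For fixed depth and bounded first-layer width, the first term of (9) is thus optimal up to a constant in this range of $R$.

### 6.2. Scaling with the width

We now determine which activations allow the width to disappear altogether. Consider the shallow network
$$F_h(x)=\frac1{\sqrt U}\sum_{j=1}^Ua_j\,\phi(w_j\cdot x);\qquad h=(a_j,w_j)_{j\le U},$$
where $\phi$ is locally Lipschitz and $\phi'$ grows at most polynomially. This includes ReLU, tanh and GELU.

**Proposition 7** *If $\phi$ is a polynomial, (5) holds with $K=1+\deg\phi$, for every width and input dimension. Otherwise, for every $m$ there is a data distribution on the unit circle such that, for all large enough $U$, with probability at least $1/2$ some $h$ satisfies*
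$$\|h-h_0\|^2\le43\sqrt m;\qquad\mathcal L_s(h)=0;\qquad\mathcal L_{\mathcal X}(h)\ge1/2.$$

The first statement is a case of Proposition 3, and the second is proved in Appendix B. So a width-free bound that vanishes whenever $m\to\infty$ and $\|h-h_0\|^2/m\to0$ exists if and only if $\phi$ is a polynomial.

## 7. Conclusion

For piecewise polynomial classifiers, the distance from a Gaussian initialisation can replace both trajectory terms of the deterministic PAC-Bayesian bound. The square root then becomes a cube root, and this change is unavoidable. In exchange, the guarantee covers non-smooth networks, arbitrary optimisers and infinite training times.

Our constants are large, and we do not claim numerically useful certificates. For ReLU networks, Proposition 7 shows that a shallow network's bound must depend on $U_1$, but we have not found the optimal power. We also do not know whether a bound independent of the input dimension holds for smooth non-polynomial activations at finite width.

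## Appendix A. Slicing with Gaussian spheres

We prove Lemma 1 by relating both of its sides to the same curvature integrals. Let $T_z$ and $N_z$ be the tangent and normal spaces of $M$ at $z$. For $u=\sum_i\lambda_i\nabla p_i(z)\in N_z$, let $H=\sum_i\lambda_i\nabla^2p_i(z)$, and let $A$ be the restriction of this quadratic form to $T_z$. Note that $A$ is linear in $u$.

**The left-hand side.** On the normal bundle, the map $(z,u)\mapsto z+u$ has Jacobian $|\det(\mathrm{Id}+A)|$ with respect to $du\,dz$. We apply the area formula and rescale $u$ by $R$. Since $\rho_0(z+Ru)\le\rho_0(z)e^{-Rz\cdot u}$, we obtain

$$\mathbb E\,c_R(M)\le R^k\int_M\int_{u\in N_z,\,\|u\|<1}|\det(\mathrm{Id}+RA)|\,e^{-Rz\cdot u}\,\rho_0(z)\,du\,dz.\tag{10}$$

Let the $j$ columns of $G_j$ be independent standard Gaussian vectors of $T_z$, and let $\xi\sim\mathcal N(0,1)$ be independent of them. Set $X_0=1$ and
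$$X_j=\det\big(G_j^\top AG_j+(\xi-z\cdot u)\,\mathrm{Id}_j\big).$$
Diagonalising $A$ and using the Cauchy–Binet formula gives $\mathbb E\det(G_r^\top AG_r)=r!\,e_r(A)$, where $e_r(A)$ is the $r$-th elementary symmetric function of the eigenvalues. Expanding $X_j$ in principal minors, we find
$$\mathbb EX_j=\sum_{r\le j}\binom jr\,r!\,e_r(A)\,\mathbb E(\xi-z\cdot u)^{j-r}.$$
It follows that
$$\sum_{j\ge0}\frac{R^j}{j!}\,\mathbb EX_j=\det(\mathrm{Id}+RA)\,e^{-Rz\cdot u+R^2/2}.$$
We use the triangle inequality and $e^{-R^2/2}\le1$ in (10), and get

$$\mathbb E\,c_R(M)\le\sum_{j\ge0}\frac{R^{k+j}}{j!}\,I_j;\qquad I_j=\int_M\int_{u\in N_z,\,\|u\|<1}\mathbb E|X_j|\,\rho_0(z)\,du\,dz.\tag{11}$$

**The right-hand side.** Fix $q=k+j$, and let $\mathbb S^q$ be the unit sphere of $\mathbb R^{q+1}$. For $\omega\in\mathbb S^q$, write $z=Z\omega$ and $\xi=\zeta\cdot\omega$. Let $G$ and $\eta$ be the restrictions of $Z$ and $\zeta$ to $\omega^\perp$, expressed in an orthonormal basis. For fixed $\omega$, the four objects $z,\xi,G,\eta$ are independent standard Gaussians.

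After eliminating $\lambda_0$, the non-singular solutions of (2) are the non-degenerate zeros on $\mathbb S^q\times\mathbb R^k$ of
$$\Xi(\omega,\lambda)=\big(G^\top u-\eta,\;p(z)\big);\qquad u=\sum_i\lambda_i\nabla p_i(z).$$
The first component is the spherical gradient of $\omega\mapsto\lambda\cdot p(Z\omega)-\zeta\cdot\omega$. Let $\nabla p$ be the $N\times k$ matrix of gradients. At a zero, the derivative of $\Xi$ is
$$\Xi'=\begin{pmatrix}G^\top HG+(\xi-z\cdot u)\,\mathrm{Id}_q&G^\top\nabla p\\ \nabla p^\top G&0\end{pmatrix}.$$

Let $G_\perp$ be the $k\times q$ matrix representing the component of $G$ in $N_z$, in an orthonormal basis, and let $J_z=\det(\nabla p^\top\nabla p)^{1/2}$. Almost surely $\ker G_\perp$ has dimension $j$. By the formula for a bordered determinant, $|\det\Xi'|$ equals $J_z^2\det(G_\perp G_\perp^\top)$ times the absolute determinant of the upper-left form restricted to $\ker G_\perp$. On this kernel, $G$ coincides with its tangential component, which is independent of $G_\perp$. Given $G_\perp$, the restricted determinant therefore has the law of $X_j$.

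At any zero with $z\in M$, the map $\Xi$ is a submersion in $(z,\eta)$. So these zeros form a smooth manifold in the joint variables $(Z,\zeta,\omega,\lambda)$. Applying the coarea formula to its projections on $(Z,\zeta)$ and on $(\omega,\lambda)$ gives the Kac–Rice identity (see Blum et al., 1998, Section 13.2)
$$\mathbb E\,n_q(M)=\int_{\mathbb S^q}\int_{\mathbb R^k}\int_M\mathbb E\big[\varphi_q(G^\top u)\,|\det\Xi'|\big]\,\frac{\rho_0(z)}{J_z}\,dz\,d\lambda\,d\omega,$$
where $\varphi_q$ is the density of $\eta$, and the expectation is over $(G,\xi)$. Since $du=J_z\,d\lambda$, the factors $J_z$ cancel and
$$\mathbb E\,n_q(M)=|\mathbb S^q|\int_M\int_{N_z}\mathbb E\big[\varphi_q(G^\top u)\det(G_\perp G_\perp^\top)\big]\;\mathbb E|X_j|\;\rho_0(z)\,du\,dz.$$

Choose $u/\|u\|$ as the first basis vector of $N_z$, and call $\gamma$ the first row of $G_\perp$. Then $G^\top u=\|u\|\gamma$. Orthogonalising the rows gives $\mathbb E[\det(G_\perp G_\perp^\top)\mid\gamma]=\|\gamma\|^2(q-1)!/j!$. Hence
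$$\mathbb E\big[\varphi_q(G^\top u)\det(G_\perp G_\perp^\top)\big]=\frac{q!}{j!}\,(2\pi)^{-q/2}(1+\|u\|^2)^{-q/2-1}.$$
For $\|u\|<1$, this is at least $\frac{q!}{2\,j!}(4\pi)^{-q/2}$. The duplication formula gives $q!\,|\mathbb S^q|=2(4\pi)^{q/2}\,\Gamma(1+q/2)$, and so
$$\mathbb E\,n_q(M)\ge\Gamma(1+q/2)\,\frac{I_j}{j!}.$$
Substituting this in (11) proves Lemma 1. $\blacksquare$

## Appendix B. Non-polynomial activations

We prove the second part of Proposition 7, using the linearisation of wide networks (Jacot et al., 2018) and the Hermite expansion of their kernels (Daniely et al., 2016).

Let $\mu$ be uniform on $2m$ points $x_i$ of the unit circle, no two of which are equal or opposite, and let $f^*\equiv1$. For a standard Gaussian $\vartheta=(a,w)$, put $g_i(\vartheta)=a\phi(w\cdot x_i)$. Define the matrices
$$\Sigma_{ii'}=\mathbb E[g_ig_{i'}];\qquad\Theta_{ii'}=\mathbb E[\nabla g_i\cdot\nabla g_{i'}].$$
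Let $\phi_k$ be the coefficients of $\phi$ in the orthonormal Hermite basis, and let $E_k$ be the positive semi-definite matrix with entries $(x_i\cdot x_{i'})^k$. Then
$$\Sigma=\sum_{k\ge0}\phi_k^2E_k;\qquad\Theta=\sum_{k\ge0}(1+k)\phi_k^2E_k.$$
Infinitely many $\phi_k$ are non-zero, and $E_k\to\mathrm{Id}$. So $\Theta$ is invertible.

Let $k_0=\lfloor\sqrt m\rfloor$. The part of $\Sigma$ with $k\le k_0$ is dominated by $\Theta$. Its rank is at most $2k_0+1$, the dimension of the trigonometric polynomials of degree at most $k_0$. The remaining part is dominated by $\Theta/(k_0+2)$. Therefore
$$\operatorname{Tr}[\Theta^{-1}\Sigma]\le2k_0+1+\frac{2m}{k_0+2}\le5\sqrt m.$$
The vector $F_0$ of initial outputs is centred, with covariance $\Sigma$. By Markov's inequality, $F_0^\top\Theta^{-1}F_0\le20\sqrt m$ with probability at least $3/4$.

For $\alpha\in\mathbb R^{2m}$, put $v_\alpha=\sum_i\alpha_i\nabla g_i$. Define $h(\alpha)$ by moving each initial unit $\vartheta_j$ to $\vartheta_j+v_\alpha(\vartheta_j)/\sqrt U$. Each $g_i$ is differentiable at almost every $\vartheta$. At such points, as $U\to\infty$,
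$$\sqrt U\Big(g_i\big(\vartheta+v_\alpha(\vartheta)/\sqrt U\big)-g_i(\vartheta)\Big)-\nabla g_i(\vartheta)\cdot v_\alpha(\vartheta)\to0,$$
uniformly over bounded $\alpha$. This remainder is dominated by a polynomial in $\|\vartheta\|$. Dominated convergence and the law of large numbers then give, uniformly over bounded $\alpha$,
$$\big(F_{h(\alpha)}(x_i)\big)_i=F_0+\Theta\alpha+o_{\mathbb P}(1);\qquad\|h(\alpha)-h_0\|^2=\alpha^\top\Theta\alpha+o_{\mathbb P}(1).$$

Fix $\beta>0$ so that $\beta^2y^\top\Theta^{-1}y\le1$ for all $y\in\{\pm1\}^{2m}$. Take $y_i=1$ if $x_i\in s$ and $y_i=-1$ otherwise, and let $\alpha=\Theta^{-1}(\beta y-F_0)$. On the event above,
$$\alpha^\top\Theta\alpha\le2+40\sqrt m\le42\sqrt m,$$
so $\alpha$ lies in a bounded set that does not depend on $U$. For large $U$, with probability at least $1/2$, the hypothesis $h(\alpha)$ thus predicts $y$ and satisfies $\|h(\alpha)-h_0\|^2\le43\sqrt m$. It is correct on $s$ and wrong on all the remaining points, of which there are at least $m$. $\blacksquare$
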